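# The Exact Scope of Private Principal Component Analysis Based on Kendall's Tau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Jung (2025) obtain robust and differentially private principal components from a generalized Kendall's tau matrix, which uses the data only through pairwise differences. The method is justified for elliptical data, but differencing removes skewness, so it might be valid much more widely. We determine where it is valid. In a location–scatter model with an arbitrary atomless noise vector, the winsorized method is consistent for every scatter matrix if and only if the difference $D$ of two independent noise vectors is spherically symmetric. Whether this allows non-elliptical data depends on the tails, and the critical decay is $\exp(-c\|x\|^{3/2})$. Lighter tails force ellipticity. If $\mathbb E\exp(c\|D\|^{3/2})$ is finite, the only possible departure is a third cumulant of norm at most $4/(81c^2)$, and every third cumulant of smaller norm is attained by a log-concave distribution. Further odd cumulants become free at the exponents $5/4,7/6,\dots$, and exponential tails allow infinite-dimensional families. We also show that the spherical transformation is valid for strictly more distributions than winsorization.

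## 1 Introduction

Principal component analysis (PCA) is often applied to data that are both confidential and far from Gaussian. Error rates for differentially private PCA are now well understood in Gaussian-type models (Cai et al., 2024; Düngler and Sanyal, 2026). To handle heavy tails and outliers, one can replace the covariance matrix by a bounded substitute. One must then know when the substitute has the right eigenvectors.

Kim and Jung (2025) use the generalized multivariate Kendall's tau matrix $K_g$. They apply a bounded radial map $g$ to the difference of two observations, average the outer products, and add Gaussian noise. Their method, called $g$-DPPCA, needs no estimate of the center. They prove that it is consistent for elliptical data, and their simulations suggest that it also works for some non-elliptical data.

Their consistency argument uses only the ellipticity of the *difference* of two observations, which is a weaker requirement. For example, add to a standard Gaussian vector a Poisson number of independent jumps, each uniform on a fixed hemisphere. The result is skewed. In the difference of two copies, however, the jumps are uniform on the whole sphere. This raises a question: *how much larger than the elliptical model is the class of distributions for which the method is valid?*

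In this paper, we answer the question in the model $X=\mu+\Sigma^{1/2}Z$, with no symmetry imposed on $Z$. Let $D=Z-\widetilde Z$, where $\widetilde Z$ is an independent copy. We first show that winsorized $g$-DPPCA is consistent for every $\Sigma$ exactly when $D$ is spherically symmetric. It remains to find out how asymmetric such a $Z$ can be.

Our main result is a threshold at the tail exponent $3/2$. If $D$ is spherically symmetric and $\mathbb E\exp(c\|D\|^{3/2})<\infty$, then

$$
\max_{\|\theta\|=1}\big|\mathbb E\{\theta^\top(Z-\mathbb EZ)\}^3\big|\le\frac{4}{81c^2},
$$

and $Z$ is elliptical if and only if the left side is zero. Both the exponent $3/2$ and the constant $4/81$ are best possible, in every dimension $d\ge2$ and even among log-concave laws. In particular, for sub-Gaussian data the winsorized method is valid only in the elliptical model. For heavier tails it is also valid for skewed laws on which its mean-centered counterpart fails.

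The earlier results that we know of on the eigenvectors of sign and Kendall matrices give sufficient conditions. These are ellipticity (Han and Liu, 2018; Raymaekers and Rousseeuw, 2019; Feng, 2026) or sign symmetry along the principal axes (Marden, 1999). Wang et al. (2023) observed that such symmetry is needed only for differences. Theorem 2.1 supplies a converse.

Recovering $Z$ from the law of $D$ is a phase retrieval problem (Rosenblatt, 1984; Carnal and Dozzi, 1989). The closest result is due to Lawton (1981): in dimension at least two, a real, compactly supported, square-integrable function with radial Fourier modulus is a translate of a radial function. The case of Gaussian $D$ follows from the theorem of Cramér (1936). Like these authors, we work with zeros of entire functions. To our knowledge, the optimal tail condition, its constant, and the distributions showing optimality are new.

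Section 2 characterizes the distributions for which $g$-DPPCA is consistent. Section 3 establishes the tail thresholds and compares the two standard choices of $g$. Section 4 treats some familiar families. Proofs are in Appendix A, and the main construction is in Appendix B.

### 1.1 Preliminaries on $g$-DPPCA

A generalized spatial sign is a map $g(t)=\xi(\|t\|)\,t/\|t\|$ with $\xi>0$ on $(0,\infty)$ and $g(0)=0$. Write $\|g\|_\infty=\sup\xi$. The *spherical transformation* $g_{sph}$ has $\xi\equiv1$. *Winsorization* at a fixed radius $r$ has $\xi(s)=\min(s,r)$. More generally, we call $g$ a *clipping sign* if $\xi$ is continuous, bounded and nondecreasing, and $\xi(s)\le Cs$ for some $C$.

The population and sample Kendall matrices are

$$
K_g=\mathbb E\Big[g\big(\tfrac{X-\widetilde X}{\sqrt2}\big)g\big(\tfrac{X-\widetilde X}{\sqrt2}\big)^\top\Big],\qquad
\widehat K_g=\binom n2^{-1}\sum_{i<j}g\big(\tfrac{X_i-X_j}{\sqrt2}\big)g\big(\tfrac{X_i-X_j}{\sqrt2}\big)^\top .
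$$

Fix $\varepsilon,\delta\in(0,1)$ and put $\sigma_{\varepsilon,\delta}=4\|g\|_\infty^2\sqrt{2\log(1.25/\delta)}/(n\varepsilon)$. The matrix $\widetilde K_g$ is $\widehat K_g$ plus a symmetric noise matrix with independent centered Gaussian entries. Their variance is $\sigma_{\varepsilon,\delta}^2$ on the diagonal and $\sigma_{\varepsilon,\delta}^2/2$ above it. This release is $(\varepsilon,\delta)$-differentially private (Kim and Jung, 2025, Proposition 2.1). The method returns the span $\widetilde{\mathcal V}_m$ of the $m$ leading eigenvectors of $\widetilde K_g$.

### 1.2 Notation

Throughout, $d\ge2$, and $\theta,\theta'$ are unit vectors in $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Theta$ for the largest principal angle between two subspaces. A law is *spherical* if it is invariant under all orthogonal maps.

The characteristic function of $Z$ is $\varphi$, so that of $D$ is $|\varphi|^2$. The $j$th cumulant of $s^\top Z$ is $\kappa_j(s)$, a form of degree $j$ in $s$. For a form $\kappa$, let $\|\kappa\|=\max_\theta|\kappa(\theta)|$. The symbol $\lesssim$ hides an absolute constant. Constants denoted by $C$ may change from line to line.

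## 2 The scope of $g$-DPPCA

### 2.1 Model

We call an atomless random vector $Z\in\mathbb R^d$ a *generator*. The observations are independent copies of

$$
X=\mu+\Sigma^{1/2}Z, \tag{2.1}
$$

where $\Sigma$ is positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $\mathcal U_m$ be the span of its $m$ leading eigenvectors. Spherical generators give the elliptical model. If $\operatorname{Cov}(Z)=I_d$, then $\Sigma=\operatorname{Cov}(X)$, but we do not assume that moments exist.

**Definition 2.1.** The *scope* $\mathcal S_g$ is the set of generators for which $\sin\Theta(\widetilde{\mathcal V}_m,\mathcal U_m)\to0$ in probability as $n\to\infty$, for all $\mu$, $\Sigma$ and $m$ with $\lambda_m>\lambda_{m+1}$.

A *one-spike matrix with direction $\theta$* is a matrix $\lambda\theta\theta^\top+\sigma^2I_d$ with $\lambda,\sigma>0$.

### 2.2 Characterization of the scope

The following theorem shows that one-spike matrices already determine the scope.

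**Theorem 2.1.** *For a clipping sign $g$ and a generator $Z$, the following are equivalent.*

1. *$Z\in\mathcal S_g$.*
2. *Whenever $\Sigma$ is a one-spike matrix with direction $\theta$, the vector $\theta$ is an eigenvector of $K_g$.*
3. *$D$ is spherical.*

*For $g=g_{sph}$, the equivalence holds with the third statement replaced by: $D/\|D\|$ is uniform on the unit sphere. In both cases, these statements imply that $K_g$ and $\Sigma$ have the same eigenspaces in the same order.*

All clipping signs therefore have the same scope, which we denote by $\mathcal S_{wins}$. It is contained in the scope $\mathcal S_{sph}$ of the spherical transformation. For these signs, the decreasing radial density assumed in Proposition 3.1 of Kim and Jung (2025) is unnecessary. Their error analysis extends to the whole scope.

**Corollary 2.2.** *Let $g$ be a clipping sign or $g_{sph}$, let $Z\in\mathcal S_g$, and let $\phi_1\ge\dots\ge\phi_d$ be the eigenvalues of $K_g$. If $\lambda_m>\lambda_{m+1}$, then*

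$$
\mathbb E\sin\Theta(\widetilde{\mathcal V}_m,\mathcal U_m)\lesssim
\frac{1}{\phi_m-\phi_{m+1}}\left(\sigma_{\varepsilon,\delta}\sqrt d+\|g\|_\infty\sqrt{\frac{\phi_1\log 2d}{n}}+\frac{\|g\|_\infty^2\log 2d}{n}\right).
$$

The bound depends on $Z$ only through the law of $D$. Skewness that cancels in $D$ leaves it unchanged.

The alternative to differencing is to center the data before applying $g$. The next result shows that the two approaches are both valid only for elliptical data.

**Proposition 2.3.** *Let $g$ be a clipping sign, let $Z\in\mathcal S_{wins}$, and fix $z_0\in\mathbb R^d$. Put $\mu_0=\mu+\Sigma^{1/2}z_0$. Suppose that the direction of every one-spike $\Sigma$ is an eigenvector of $\mathbb E[g(X-\mu_0)g(X-\mu_0)^\top]$. Then $Z-z_0$ is spherical.*

For every non-elliptical member of $\mathcal S_{wins}$, the centered method is thus inconsistent for some $\Sigma$, even when the true mean is supplied.

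## 3 Skewness and tail weight

We now study the generators for which $D$ is spherical.

### 3.1 Restrictions imposed by light tails

**Theorem 3.1.** *Suppose that $D$ is spherical and $\mathbb E\exp(c\|D\|^p)<\infty$ for some $p>1$ and $c>0$. Put $q=p/(p-1)$.*

1. *We have $\kappa_j=0$ for every odd $j>q$, and for all $s\in\mathbb R^d$,*
$$
\log\mathbb Ee^{s^\top Z}=\frac12\log\mathbb Ee^{s^\top D}+\sum_{j\le q,\ j\text{ odd}}\frac{\kappa_j(s)}{j!}. \tag{3.1}
$$
*In particular, $Z-\mathbb EZ$ is spherical if and only if $\kappa_j=0$ for all odd $j$ with $3\le j\le q$.*
2. *If $p=3/2$, then $\|\kappa_3\|\le4/(81c^2)$.*
3. *If $Z-\mathbb EZ$ is not spherical, then $|\varphi(t)|\le C\exp(-c_0\|t\|^{2p})$ for some $C,c_0>0$.*

By (3.1), the law of $D$ determines that of $Z$ up to finitely many parameters. Letting $c\to\infty$ in part 2 and applying Theorem 2.1 gives the following.

**Corollary 3.2.** *Let $Z$ be a generator with $\mathbb E\exp(c\|Z\|^{3/2})<\infty$ for every $c>0$. Then $Z\in\mathcal S_{wins}$ if and only if $Z-\mathbb EZ$ is spherical.*

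### 3.2 Sharpness of the restrictions

One might expect the polynomial in (3.1) to be linear in all cases. Indeed, a polynomial cumulant generating function has degree at most two (Marcinkiewicz, 1939; see also Eremenko and Fryntov, 2021). However, every polynomial permitted by part 1 occurs.

**Theorem 3.3.**

1. *Let $q\ge3$ be odd, let $p=q/(q-1)$, and let $\mathcal P$ be a bounded set of odd real polynomials on $\mathbb R^d$ of degree at most $q$. There are generators $Z_P$, $P\in\mathcal P$, such that the odd part of $\log\mathbb Ee^{s^\top Z_P}$ is $P(s)$. Their differences all have the same spherical law, which satisfies $\mathbb E\exp(c\|D\|^p)<\infty$ for some $c>0$.*
2. *Let $c>0$, and let $\kappa$ be any cubic form with $\|\kappa\|<4/(81c^2)$. There is a generator with $\kappa_3=\kappa$ for which $D$ is spherical and $\mathbb E\exp(c\|D\|^{3/2})<\infty$.*

*All these generators can be chosen to have positive, smooth, log-concave densities.*

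At exponential tails, the finite-dimensional description ends.

**Proposition 3.4.** *Let $f_0$ be a spherical density with $f_0(x-y)\le Bf_0(x)$ for all $x$ and all $\|y\|\le1$. Let $h$ be an odd integrable function supported in the unit ball, with $\|h\|_1\le1/(3B)$. Then*

$$
f_h=f_0+\sum_{k\ge1}\frac{f_0*h^{*k}}{k!}
$$

*is a probability density with the same law of $D$ as $f_0$. Distinct $h$ give laws that are not translates of each other, and $f_h$ has no center of symmetry unless $h=0$.*

The table summarizes these results.

| Tail exponent | Possible departures from ellipticity within $\mathcal S_{wins}$ |
|---|---|
| $p>3/2$ | none |
| $5/4<p\le3/2$ | $\kappa_3$ |
| $\frac{2k+3}{2k+2}<p\le\frac{2k+1}{2k}$ | $\kappa_3,\kappa_5,\dots,\kappa_{2k+1}$ |
| $p\le1$ | infinite-dimensional families |

### 3.3 Spherical transformation versus winsorization

The simulations of Kim and Jung (2025) do not clearly favor either transformation. Their scopes are nevertheless different, and no tail condition forces ellipticity within $\mathcal S_{sph}$.

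**Proposition 3.5.** *Let $f_0$ be a spherical density with finite second moments that is bounded away from zero on a ball around the origin. There is a smooth even function $h$, supported in that ball, with the following property. For all small $\eta>0$, the function $f_0+\eta h$ is a density with the same covariance as $f_0$, and it defines a non-elliptical generator in $\mathcal S_{sph}\setminus\mathcal S_{wins}$.*

Taking $f_0$ uniform on a ball gives a bounded, centrally symmetric example. For it, $g_{sph}$-DPPCA is consistent for every $\Sigma$, while winsorization at any fixed radius is inconsistent for some $\Sigma$.

*Remark 3.1.* Our results concern exact consistency with $g$ fixed in advance. They do not quantify the bias outside the scope, which may be small. We also do not decide whether equality can hold in part 2 of Theorem 3.1.

## 4 Examples

### 4.1 Spherical families

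Call $Z$ a *twin* of a spherical generator $Z_0$ if the two have the same law of $D$ but $Z$ is not distributed as a translate of $Z_0$.

The multivariate $t$ densities, including the Cauchy density, have Lipschitz logarithms. By Proposition 3.4, each has an infinite-dimensional family of skewed twins. The same holds for densities proportional to $\exp(-\|x\|^p)$ with $0<p\le1$.

For $p>1$, the density proportional to $\exp(-\|x\|^p)$ has no twin. If $p>3/2$, this follows from part 1 of Theorem 3.1. If $1<p\le3/2$, a twin would be asymmetric by (3.1). Part 3 would then make the density infinitely differentiable at the origin, which it is not. Similarly, a Gaussian scale mixture has $\varphi(t)\ge\frac12e^{-C\|t\|^2}$, so it has no twin if it meets the tail condition for some $p>1$. The examples in Theorem 3.3 therefore cannot be obtained by skewing either family.

### 4.2 Independent Laplace coordinates

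In their Appendix B.4, Kim and Jung (2025) report good performance for independent Laplace coordinates. Their $\Sigma$ is diagonal, so $K_g$ is diagonal by sign symmetry. Yet this generator lies outside both scopes.

To see this, note that $(D_1,D_2)$ has density $\frac1{16}(1+|x_1|)(1+|x_2|)e^{-|x_1|-|x_2|}$. Its polar angle has a continuous density, with values

$$
\frac1{16}\int_0^\infty x(1+x)e^{-x}dx=\frac{12}{64}\ \text{ at }0,\qquad
\frac18\int_0^\infty x(1+x)^2e^{-2x}dx=\frac9{64}\ \text{ at }\frac\pi4 .
$$

Hence $D/\|D\|$ is not uniform. By Theorem 2.1, each of the two methods is inconsistent for some one-spike $\Sigma$.

## A Omitted proofs

We begin with a standard bound that holds for any data distribution. The matrix $\widehat K_g$ is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent matrices $A_i$. These satisfy $\mathbb EA_i=K_g$, $\|A_i\|\le\|g\|_\infty^2$ and $\mathbb EA_i^2\preceq\|g\|_\infty^2K_g$.

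For independent centered symmetric matrices with $\|S_i\|\le B$, the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives $\mathbb E\|\sum S_i\|\lesssim(\|\sum\mathbb ES_i^2\|\log2d)^{1/2}+B\log2d$. The Gaussian noise has expected norm $\lesssim\sigma_{\varepsilon,\delta}\sqrt d$. By Jensen's inequality,

$$
\mathbb E\|\widetilde K_g-K_g\|\lesssim\sigma_{\varepsilon,\delta}\sqrt d+\|g\|_\infty\sqrt{\frac{\phi_1\log2d}n}+\frac{\|g\|_\infty^2\log2d}n. \tag{A.1}
$$

The converse statements rest on the following lemma.

**Lemma A.1.** *Let $Y\ne0$ almost surely. Suppose that the direction of every one-spike $\Sigma$ is an eigenvector of $\mathbb E[g(\Sigma^{1/2}Y)g(\Sigma^{1/2}Y)^\top]$. If $g$ is a clipping sign, then the law of $|\theta^\top Y|$ does not depend on $\theta$. If $g=g_{sph}$, then*

$$
\mathbb E\log\{1+\lambda(\theta^\top Y)^2/\|Y\|^2\}\ \text{ does not depend on }\theta,\text{ for each }\lambda>0. \tag{A.2}
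$$

*Property (A.2) implies that the law of $|\theta^\top Y|/\|Y\|$ does not depend on $\theta$.*

*Proof.* Put $\chi(t)=\xi(\sqrt t)^2$ and $\psi(t)=\int_1^t\chi(v)\,dv/v$. For $a>b>0$, let $A_\theta=a\theta\theta^\top+b(I_d-\theta\theta^\top)$, which is the square root of a one-spike matrix. Set

$$
Q_\theta=\|A_\theta Y\|^2=b^2\|Y\|^2+(a^2-b^2)(\theta^\top Y)^2 .
$$

Move $\theta$ along a great circle with unit velocity $\dot\theta\perp\theta$. The derivative of $\psi(Q_\theta)$ is

$$
2(a^2-b^2)\frac{\chi(Q_\theta)}{Q_\theta}(\theta^\top Y)(\dot\theta^\top Y)
=\frac{2(a^2-b^2)}{ab}\,\theta^\top g(A_\theta Y)g(A_\theta Y)^\top\dot\theta .
$$

It is bounded and, by hypothesis, has mean zero. Hence $\mathbb E[\psi(Q_\theta)-\psi(Q_{\theta'})]=0$ for all $\theta,\theta'$.

For $g_{sph}$ we have $\psi=\log$, which gives (A.2). Expanding (A.2) in powers of $\lambda<1$ shows that no moment of the bounded variable $(\theta^\top Y)^2/\|Y\|^2$ depends on $\theta$. This proves the last claim.

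For a clipping sign, replace $(a,b)$ by $(\sqrt t\,a,\sqrt t\,b)$ and differentiate at $t=1$. Since $\chi$ is bounded, we obtain $\mathbb E\chi(Q_\theta)=\mathbb E\chi(Q_{\theta'})$. Letting $b\downarrow0$ shows that $\mathbb E\,\xi(a|\theta^\top Y|)^2$ does not depend on $\theta$, where $\xi(0)=0$.

The function $\xi^2/\|g\|_\infty^2$ is the distribution function of a positive variable $T$, which we take independent of $Y$. The bound $\xi(s)\le Cs$ gives $\mathbb ET^{-1}<\infty$. We have shown that $\mathbb P(|\theta^\top Y|/T\ge1/a)$ does not depend on $\theta$, for every $a>0$. The same is therefore true of

$$
\mathbb E\big[|\theta^\top Y|^{iy};\ \theta^\top Y\ne0\big]\cdot\mathbb ET^{-iy},\qquad y\in\mathbb R .
$$

The function $z\mapsto\mathbb ET^{-z}$ is holomorphic in $0<\operatorname{Re}z<1$, continuous on the closed strip, and equal to one at zero. By Schwarz reflection, it cannot vanish on an interval of the imaginary axis. So the first factor does not depend on $\theta$ for a dense set of $y$, and by continuity for all $y$. This factor determines the law of $|\theta^\top Y|$. ∎

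### Proof of Theorem 2.1 and Corollary 2.2

Assume statement 1, and let $\Sigma$ be a one-spike matrix with direction $\theta$. The projection onto $\widetilde{\mathcal V}_1$ commutes with $\widetilde K_g$. These two matrices converge in probability to $\theta\theta^\top$ and, by (A.1), to $K_g$. The limits commute, which is statement 2.

Assume statement 2 and apply Lemma A.1 to $D/\sqrt2$. Since $D$ is symmetric, the law of $\theta^\top D$ does not depend on $\theta$ when $g$ is a clipping sign. Thus $D$ is spherical. For $g_{sph}$, the same argument applies to $D/\|D\|$.

Assume statement 3. Then $K_g=\mathbb E[g(\Sigma^{1/2}Y)g(\Sigma^{1/2}Y)^\top]$ for a spherical $Y\neq0$, namely $D/\sqrt2$ for a clipping sign and $D/\|D\|$ for $g_{sph}$. By orthogonal equivariance, we may take $\Sigma$ diagonal. Sign changes show that $K_g$ is diagonal, with entries

$$
\phi_j=\mathbb E[\chi(Q)\lambda_jY_j^2/Q],\qquad Q=\sum_l\lambda_lY_l^2 .
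$$

Equal $\lambda_j$ give equal $\phi_j$. Suppose that $\lambda_i>\lambda_j$. Condition on $S=Y_i^2+Y_j^2$, which is positive almost surely, and on the other coordinates. Then $B=Y_i^2/S$ has the same continuous law as $1-B$, and

$$
Q=Q(B)=Q_0+S\{\lambda_iB+\lambda_j(1-B)\},\qquad Q_0\ge0,
$$

is increasing in $B$. The variable $T=S\{\lambda_iB-\lambda_j(1-B)\}/Q(B)$ has the sign of $B-B_0$, where $B_0=\lambda_j/(\lambda_i+\lambda_j)$. Since $\chi$ is nondecreasing, the conditional expectations satisfy

$$
\mathbb E[\chi(Q)T]\ge\chi(Q(B_0))\,\mathbb ET
=\chi(Q(B_0))\,S\,\mathbb E\Big[\frac{\lambda_iB}{Q(B)}-\frac{\lambda_jB}{Q(1-B)}\Big].
$$

The right side is positive, because

$$
\lambda_iQ(1-B)-\lambda_jQ(B)=(\lambda_i-\lambda_j)Q_0+S(\lambda_i^2-\lambda_j^2)(1-B).
$$

Hence $\phi_i>\phi_j$, which proves the claim about eigenspaces.

The Davis–Kahan inequality (Kim and Jung, 2025, Lemma A.1) now gives $\sin\Theta(\widetilde{\mathcal V}_m,\mathcal U_m)\le2\|\widetilde K_g-K_g\|/(\phi_m-\phi_{m+1})$. Together with (A.1), this proves Corollary 2.2 and statement 1. ∎

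### Proof of Proposition 2.3

Let $\varphi_0$ be the characteristic function of $Z-z_0$. By Lemma A.1, $\operatorname{Re}\varphi_0$ is radial. By Theorem 2.1, so is $|\varphi_0|$. Hence $|\operatorname{Im}\varphi_0|$ is radial. The odd continuous function $\operatorname{Im}\varphi_0$ has a zero on every sphere around the origin, since spheres are connected. It therefore vanishes identically, and $\varphi_0$ is radial. ∎

### Proof of Theorem 3.1

Put $M_\theta(\zeta)=\mathbb Ee^{\zeta\theta^\top Z}$ and $\Phi(\zeta)=\mathbb Ee^{\zeta D_1}$. For real $r$, let $L(r)=\log\Phi(r)$. This is an even convex function, and the tail assumption gives

$$
L(r)\le C+\tau|r|^q,\qquad\tau=\sup_{x\ge0}(x-cx^p). \tag{A.3}
$$

By independence, $M_\theta M_{-\theta}=\Phi$ on the real line. So $Z$ has all exponential moments, and the identity holds between entire functions.

We may assume $\mathbb EZ=0$. Then $M_{\pm\theta}\ge1$ on the real line, and so

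$$
|M_{\pm\theta}(x+iy)|\le M_{\pm\theta}(x)\le e^{L(x)}. \tag{A.4}
$$

Every zero of $M_\theta$ is a zero of $\Phi$. Take a small circle around one zero of $\Phi$, with no other zero on or inside it. The integer $(2\pi i)^{-1}\oint M_\theta'/M_\theta$ is continuous in $\theta$. Since $d\ge2$, the unit sphere is connected, so this integer is constant. In particular, $M_\theta$ and $M_{-\theta}$ have the same zeros with the same multiplicities. Thus

$$
M_\theta/M_{-\theta}=e^{2P_\theta},\qquad M_{\pm\theta}^2=\Phi\,e^{\pm2P_\theta}, \tag{A.5}
$$

where $P_\theta$ is entire and $P_\theta(0)=0$. Taking logarithms near zero gives $P_\theta(\zeta)=\sum_{j\text{ odd}}\kappa_j(\theta)\zeta^j/j!$.

By (A.4) and (A.5),

$$
\log|\Phi(\zeta)|+2|\operatorname{Re}P_\theta(\zeta)|\le2L(\operatorname{Re}\zeta).
$$

Average this over the circle of radius $r$ around $it$, where $t$ is real. By subharmonicity, the average of $\log|\Phi|$ is at least $\log\Phi(it)$. For $j\ge1$, the $j$th Fourier coefficient of $2\operatorname{Re}P_\theta$ on this circle is $r^jP_\theta^{(j)}(it)/j!$. Therefore

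$$
\log\Phi(it)+\frac{r^j|P_\theta^{(j)}(it)|}{j!}\le2L(r). \tag{A.6}
$$

*Part 1.* Set $t=0$ in (A.6) and let $r\to\infty$. By (A.3), $\kappa_j=0$ for odd $j>q$. Formula (3.1) follows from (A.5), and its first term is radial.

*Part 2.* Here $\tau=4/(27c^2)$ and $P_\theta(\zeta)=\kappa_3(\theta)\zeta^3/6$. Choose $\theta$ with $\kappa_3(\theta)=\|\kappa_3\|$. From $\Phi=M_{-\theta}^2e^{2P_\theta}$ and the first inequality in (A.4),

$$
|\Phi(x+iy)|\le\Phi(x)\,e^{2\operatorname{Re}P_\theta(x+iy)-2P_\theta(x)}=\Phi(x)\,e^{-\|\kappa_3\|xy^2}.
$$

On the ray $y=\sqrt3x$, $x\ge0$, this is at most $C\exp\{(\tau-3\|\kappa_3\|)x^3\}$. The mirror ray obeys the same bound, because $|\Phi(-x+iy)|=|\Phi(x+iy)|$. The two rays bound a sector of angle $\pi/3$.

Consider $F(w)=\Phi(iw^{1/3})$ on $\operatorname{Re}w\ge0$. It is holomorphic in the interior, continuous up to the boundary, and $O(e^{C|w|})$. If $3\|\kappa_3\|>\tau$, it also decays exponentially along the imaginary axis. Carlson's theorem (Titchmarsh, 1939, §5.8) states that a function with these properties is identically zero. This contradicts $F(0)=1$. Hence $\|\kappa_3\|\le\tau/3=4/(81c^2)$.

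*Part 3.* Some $P_\theta$ is a polynomial of degree at least three, so $|P_\theta'(it)|\ge c_1t^2$ for some $c_1>0$ and all large $|t|$. Apply (A.6) with $j=1$ and $r=\eta|t|^{2(p-1)}$ to obtain

$$
\log\Phi(it)\le C+(2\tau\eta^q-c_1\eta)|t|^{2p}.
$$

The coefficient is negative for small $\eta>0$. Finally, $\Phi(it)=|\varphi(t\theta')|^2$ for every $\theta'$. ∎

### Proof of Theorem 3.3

We use Lemmas B.1 and B.2 below, and the notation $\langle s\rangle=1+\|s\|$.

First suppose that $D$ is spherical and $\log\mathbb Ee^{rD_1}\sim\tau r^q$ as $r\to\infty$. Chernoff's bound gives

$$
\log\mathbb P(D_1>x)\le-\{c_*+o(1)\}x^p,\qquad c_*=\sup_{r>0}(r-\tau r^q).
$$

Since $\|D\|$ and $D/\|D\|$ are independent, $\mathbb P(\|D\|>x)\le C_\eta\mathbb P(D_1>(1-\eta)x)$ for every $\eta\in(0,1)$. Therefore

$$
\mathbb E\exp(c\|D\|^p)<\infty\quad\text{for every }c<c_*. \tag{A.7}
$$

*Part 1.* Take $\Psi$ from Lemma B.1 with $\nu=0$. Every monomial of $\operatorname{Re}P(s+iu)-P(s)$ has degree at least two in $u$. So, uniformly over $\mathcal P$,

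$$
|\operatorname{Re}P(s+iu)-P(s)|\le C\|u\|^2(\langle s\rangle+\|u\|)^{q-2}.
$$

For large $N$, the functions $\Psi e^{P/N}$ thus satisfy the hypotheses of Lemma B.2, with constants independent of $P$ and $N$. Hence, for one sufficiently large $N$, each $\Psi^Ne^P$ is the moment generating function of a positive, smooth, log-concave density.

The odd part of its logarithm is $P$. The corresponding difference has the radial moment generating function $\Psi^{2N}$, which does not depend on $P$. The tail bound follows from (A.7) with $\tau=2Nb$.

*Part 2.* Choose $\tau$ with $3\|\kappa\|<\tau<4/(27c^2)$. Take $\Psi$ and $b$ from Lemma B.1 with $q=3$ and $\nu=\|\kappa\|/\tau<1/3$. Put $P_0=b\kappa/(3\tau)$, and let $T$ be the symmetric trilinear form with $T(s,s,s)=P_0(s)$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach, 1938). Thus

$$
\operatorname{Re}P_0(s+iu)-P_0(s)=-3T(s,u,u)\le3\|P_0\|\|s\|\|u\|^2=\nu b\|s\|\|u\|^2 .
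$$

By (B.3), the function $M=\Psi e^{P_0}$ satisfies the hypotheses of Lemma B.2. Take $N$ large and define $\lambda>0$ by $N\lambda^3=\tau/(2b)$. Let $Z$ have moment generating function $M(\lambda s)^N$.

The odd part of the logarithm of this function is $N\lambda^3P_0=\kappa/6$, so $\kappa_3=\kappa$. The difference $D$ is spherical, and

$$
\log\mathbb Ee^{rD_1}\sim2Nb\lambda^3r^3=\tau r^3.
$$

In (A.7) we then have $c_*^2=4/(27\tau)>c^2$. ∎

### Proof of Proposition 3.4

By induction, $|f_0*h^{*k}|\le(B\|h\|_1)^kf_0$. So $|f_h-f_0|\le(e^{1/3}-1)f_0\le f_0/2$. The Fourier transform of $f_h$ is $\widehat f_0e^{\widehat h}$, where $\widehat h$ is purely imaginary and $\widehat h(0)=0$. Hence $f_h$ is a density and $|\widehat f_h|=|\widehat f_0|$.

If $f_h$ is a translate of $f_{h'}$, then $\widehat h-\widehat{h'}$ is linear near zero. Being real analytic and bounded, it vanishes identically, so $h=h'$. The reflection of $f_h$ is $f_{-h}$, which gives the last claim. ∎

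### Proof of Proposition 3.5

For radial functions, we write Fourier transforms as functions of $r=\|t\|$. Consider the real, smooth, radial functions $v$ with compact support in the ball that satisfy

$$
\widehat v(0)=0,\qquad\int_0^\infty\widehat f_0(r)\widehat v(r)\,r\,dr=0 .
$$

They form an infinite-dimensional space. Choose $d^2$ of them, $v_{jk}$, orthonormal for the inner product $\int_0^\infty\widehat v\,\widehat{v'}\,r^3dr$. Put $h=-\sum_{j,k}\partial_j\partial_kv_{jk}$. Then

$$
\widehat h(t)=\sum_{j,k}t_jt_k\widehat v_{jk}(\|t\|)
$$

is a real Schwartz function that is $O(\|t\|^4)$ at zero. So for small $\eta$, $f_0+\eta h$ is an even density with the same covariance as $f_0$.

Let $\Gamma=(\widehat f_0+\eta\widehat h)^2-\widehat f_0^{\,2}$. For $t\ne0$ and $\theta=t/\|t\|$, the orthogonality relations give

$$
\int_0^\infty\Gamma(rt)\frac{dr}r=\eta^2\sum_{j,k}\theta_j^2\theta_k^2=\eta^2 .
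$$

The corresponding integral of $|\Gamma|$ is bounded uniformly in $t$.

Let $D$ and $D_0$ be the differences for $f_0+\eta h$ and $f_0$. Let $W\sim N(0,I_d)$ and $A_\theta=(I_d+\lambda\theta\theta^\top)^{1/2}$. Then

$$
\mathbb E\,\Gamma(rA_\theta W)=\mathbb Ee^{-r^2\|A_\theta D\|^2/2}-\mathbb Ee^{-r^2\|A_\theta D_0\|^2/2},
$$

and the last term does not depend on $\theta$. Subtract the identities for $\theta$ and $\theta'$, and integrate against $dr/r$. Frullani's formula gives

$$
\mathbb E\log(\|A_{\theta'}D\|/\|A_\theta D\|)=0.
$$

Fubini's theorem applies because, for fixed $D$, the integrand has constant sign and this logarithm is bounded. Thus $D$ satisfies (A.2). Being symmetric, $D/\|D\|$ is uniform.

If $D$ were spherical, $\widehat h$ would be radial near zero. Analyticity would then give $v_{11}=v_{22}$, which is false. Finally, an elliptical law whose covariance is proportional to $I_d$ has spherical $D$, so the generator is not elliptical. ∎

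## B Technical details for Section 3.2

We first build a radial entire function whose modulus falls off strongly away from the real subspace. We then show that high powers of any function with this property are moment generating functions.

The second step is a continuous, multivariate analogue of a theorem of De Angelis (2003) on powers of polynomials, and it uses the saddlepoint method (Daniels, 1954). Bergweiler and Eremenko (2015) follow a similar two-step strategy for polynomials with positive coefficients. Univariate characteristic functions with prescribed growth were studied by Gol'dberg and Ostrovskii (1982).

Below, $s,u\in\mathbb R^d$, $\langle s\rangle=1+\|s\|$, and $z\cdot z=\sum_jz_j^2$ for $z\in\mathbb C^d$. Suppose that $H$ is holomorphic on the complex ball $\|z-s\|\le\varrho$, real at real points, and bounded in modulus by $A$. For $\|u\|\le\varrho/2$, Cauchy's estimates give

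$$
\begin{gathered}
\|\nabla^2H(s)\|\le2A/\varrho^2,\qquad|\operatorname{Re}H(s+iu)-H(s)|\le2A\|u\|^2/\varrho^2,\\
\big|H(s+iu)-H(s)-iu^\top\nabla H(s)+\tfrac12u^\top\nabla^2H(s)u\big|\le2A\|u\|^3/\varrho^3 .
\end{gathered} \tag{B.1}
$$

Call an entire function $M$ on $\mathbb C^d$ *$q$-regular* if $M(0)=1$, $M>0$ on $\mathbb R^d$, and there are $\eta,C>0$ such that, for every $s$,

$$
\log M\text{ extends holomorphically to }\|z-s\|\le\eta\langle s\rangle,\ \text{ where }|\log M|\le C\langle s\rangle^q. \tag{B.2}
$$

This property is preserved under multiplication by $e^P$, for any real polynomial $P$ of degree at most $q$ with $P(0)=0$.

### B.1 A radial entire function

**Lemma B.1.** *Let $q\ge3$ be odd. Let $0\le\nu<1/3$, with $\nu=0$ if $q>3$. There are constants $b,c_0>0$ and a $q$-regular function $\Psi$, depending only on $z\cdot z$, such that $\log\Psi(s)\sim b\|s\|^q$ as $\|s\|\to\infty$ and, for all $s,u$,*

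$$
\log\frac{|\Psi(s+iu)|}{\Psi(s)}\le-\nu b\|s\|\|u\|^2-c_0\|u\|^2(\langle s\rangle+\|u\|)^{q-2}. \tag{B.3}
$$

*Proof.* Write $q=2k+1$ and $\rho=q/2$.

*Step 1: a canonical product.* Let $E(x)=(1-x)\exp(x+x^2/2+\dots+x^k/k)$ and

$$
G(w)=\prod_{j\ge1}E(w/j^{1/\rho}).
$$

Since $k<\rho<k+1$, the product is entire. The bound $\log|E(x)|\le C\min(|x|^k,|x|^{k+1})$ gives $\log|G(w)|\le C|w|^\rho$. From $E'(x)/E(x)=-x^k/(1-x)$ we obtain the classical formula

$$
\log G(w)=-w^{k+1}\int_0^\infty\frac{\lfloor t^\rho\rfloor}{t^{k+1}(t-w)}\,dt,\qquad w\notin[1,\infty).
$$

Let $\arg w$ range over a compact subinterval of $(0,2\pi)$, so that $|t-w|\ge|w|/C$. The function $t^{-k-1}\min(t^\rho,1)$ is integrable, so replacing $\lfloor t^\rho\rfloor$ by $t^\rho$ costs $O(|w|^k)$. Since $\int_0^\infty t^{-1/2}(t-w)^{-1}dt=\pi(-w)^{-1/2}$,

$$
\log G(w)=-i\pi w^\rho+O(|w|^k). \tag{B.4}
$$

For an entire function with $\log|G(w)|\le C|w|^\rho$, the indicator $h_G(\psi)=\limsup_{r\to\infty}r^{-\rho}\log|G(re^{i\psi})|$ is continuous. Moreover, $\log|G(re^{i\psi})|\le\{h_G(\psi)+o(1)\}r^\rho$ uniformly in $\psi$ (Levin, 1996, Lecture 8). By (B.4), $h_G(\psi)=\pi\sin\rho\psi$ on $[0,2\pi]$. Also $h_G(-\psi)=h_G(\psi)$, since $G$ is real on the real line.

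*Step 2: two rays of zeros.* The polynomial $(-1)^{k+1}\operatorname{Im}(x+iy)^q$ is $-y^q$ plus monomials containing $x$. By Young's inequality, there is $C_q>0$ with

$$
(-1)^{k+1}\operatorname{Im}(x+iy)^q\le C_qx^q-y^q/2,\qquad x,y\ge0. \tag{B.5}
$$

We may take $C_3=3$, since $3t-t^3/2\le2\sqrt2$ for $t\ge0$. Fix $\gamma\in(0,1/C_q)$, with $\gamma=3^{-3/2}$ if $q=3$. Define $\alpha\in(0,\pi/\rho)$ by $\cot\rho\alpha=(-1)^{k+1}\gamma$. Then $\alpha<\pi/3$ if $q=3$, and $\alpha<2\pi/5$ otherwise. Put

$$
F(w)=G(e^{i\alpha}w)\,G(e^{-i\alpha}w),\qquad b=2\pi\sin\rho\alpha>0 .
$$

The function $F$ is positive on $[0,\infty)$ and has no zeros in $\{|w|<1\}\cup\{|\arg w|<\alpha\}$. By (B.4) and $e^{2\pi i\rho}=-1$,

$$
\log F(w)=bw^\rho+O(|w|^k),\qquad|\arg w|\le\alpha/2. \tag{B.6}
$$

For $0\le\psi\le\pi$, the indicators of the two factors sum to $\pi\sin\rho(\psi+\alpha)+\pi\sin\rho|\psi-\alpha|$. Hence, uniformly as $|w|\to\infty$,

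$$
\log|F(w)|\le bV(w)+o(|w|^\rho),\qquad
V(w)=\begin{cases}\operatorname{Re}w^\rho,&0\le\arg w\le\alpha,\\(-1)^{k+1}\gamma\operatorname{Im}w^\rho,&\alpha\le\arg w\le\pi,\end{cases} \tag{B.7}
$$

with $V(\bar w)=V(w)$.

Let $\eta=\sin(\alpha/2)/27$. If $\|z-s\|\le\eta\langle s\rangle$, then $|z\cdot z-\|s\|^2|\le3\eta\langle s\rangle^2$. This gives $|z\cdot z|\le1/2$ when $\|s\|\le1/2$, and $|\arg(z\cdot z)|\le\alpha/2$ when $\|s\|\ge1/2$. By (B.6), $F(z\cdot z)$ is $q$-regular.

*Step 3: the inequality at leading order.* Put $S=\|s\|$, $T=\|u\|$, $R=S+T$, and

$$
w=(s+iu)\cdot(s+iu)=S^2-T^2+2is^\top u.
$$

We claim that, for some $c_1>0$,

$$
V(w)-S^q\le-c_1T^2R^{q-2},\qquad\text{and if }q=3,\quad V(w)-S^3\le-\tfrac13ST^2. \tag{B.8}
$$

Replacing $u$ by $-u$ if necessary, assume $\operatorname{Im}w\ge0$.

Suppose that $\arg w\le\alpha$. Then $T\le S$, since $\alpha<\pi/2$. In this sector, the derivative of $\operatorname{Re}w^\rho$ with respect to $\operatorname{Im}w$ is $-\rho\operatorname{Im}w^{\rho-1}\le0$. So

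$$
V(w)\le(S^2-T^2)^\rho\le S^q-S^{q-2}T^2,
$$

and both claims follow.

Suppose that $\arg w\ge\alpha$. Write $\sqrt w=x+iy$ with $x,y\ge0$. From $|w|\le S^2+T^2$ and $x^2-y^2=S^2-T^2$, we get $x\le S$ and $T^2\le S^2+y^2$. By (B.5),

$$
V(w)-S^q\le-(1-\gamma C_q)S^q-\gamma y^q/2\le-c_1R^q ,
$$

which gives the first claim.

For the second claim, let $q=3$. On the upper half-plane, the derivative of $\operatorname{Im}w^{3/2}$ with respect to $\operatorname{Im}w$ is $\frac32\operatorname{Re}w^{1/2}\ge0$. Since $\operatorname{Im}w\le2ST$, we have $V(w)\le\gamma\operatorname{Im}(S+iT)^3$. The claim now follows from the identity

$$
S^3-\tfrac13ST^2-3^{-3/2}(3S^2T-T^3)=\Big(S-\frac T{\sqrt3}\Big)^2\Big(S+\frac T{\sqrt3}\Big).
$$

Weighting the two bounds in (B.8) by $1-3\nu$ and $3\nu$, and using only the first when $q>3$, we obtain some $c_2>0$ with

$$
\Delta_0:=b\{V(w)-S^q\}\le-\nu bST^2-2c_2T^2R^{q-2}. \tag{B.9}
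$$

*Step 4: lower-order terms.* Let $\Delta=\log|F(w)|-\log F(S^2)$, and let $R\to\infty$.

If $T\ge\eta S/2$, then $T$ is comparable to $R$. In this case (B.6) and (B.7) give $\Delta-\Delta_0\le o(R^q)=o(T^2R^{q-2})$.

If $T\le\eta S/2$, apply (B.1) to $\log F(z\cdot z)-b(z\cdot z)^\rho$. By (B.6), this function is $O(S^{q-1})$ on the ball in (B.2). Hence $\Delta-\Delta_0=O(T^2S^{q-3})$.

So there is $R_0$ such that $\Delta\le\Delta_0+c_2T^2R^{q-2}$ whenever $R\ge R_0$.

For $R\le R_0$, we have $\Delta\le CT^2$. This follows from (B.1) if $T\le\eta/2$, and otherwise from the fact that $\Delta$ is bounded above on compact sets. With (B.9), we conclude that for some $C_1>0$ and all $s,u$,

$$
\Delta\le-\nu bST^2-c_2T^2R^{q-2}+C_1T^2 .
$$

Set $\Psi(z)=F(z\cdot z)\exp\{(C_1+1)\,z\cdot z\}$. The new factor adds $-(C_1+1)T^2$ to $\Delta$, which gives (B.3). It preserves $q$-regularity, and (B.6) gives $\log\Psi(s)\sim b\|s\|^q$. ∎

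### B.2 Positivity of high powers

**Lemma B.2.** *Let $q\ge3$. Let $M$ be $q$-regular, and suppose that for some $c_0>0$ and all $s,u$,*

$$
|M(s+iu)|\le M(s)\exp(-c_0\langle s\rangle^{q-2}\|u\|^2). \tag{B.10}
$$

*There is $N_0$, depending only on $d$, $q$, $c_0$ and the constants in (B.2), such that for every integer $N\ge N_0$, $M^N$ is the moment generating function of a positive, smooth, log-concave density.*

*Proof.* Define

$$
f(x)=(2\pi)^{-d}\int_{\mathbb R^d}M(s+iu)^Ne^{-(s+iu)^\top x}\,du .
$$

By (B.10) and Cauchy's theorem, applied one coordinate at a time, the integral does not depend on $s$. The function $f$ is smooth, and it is real because $M(\bar z)=\overline{M(z)}$.

The bound $|f(x)|\le CM(s)^Ne^{-s^\top x}$ holds for every $s$, so $f$ decays faster than any exponential. Fourier inversion and analytic continuation give $\int e^{z^\top x}f(x)\,dx=M(z)^N$. In particular, $\int f=1$. It remains to prove positivity and log-concavity.

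Let $H=\log M$ and $Q_s=\nabla^2H(s)/\langle s\rangle^{q-2}$. Letting $u\to0$ in (B.10) and using (B.1), we get

$$
2c_0I_d\preceq Q_s\preceq CI_d. \tag{B.11}
$$

Thus $H$ is strongly convex, and $\nabla H$ maps onto $\mathbb R^d$. Fix $x_0\in\mathbb R^d$, choose $s$ with $N\nabla H(s)=x_0$, and put $\ell=(N\langle s\rangle^{q-2})^{1/2}$. The substitution $u=v/\ell$ yields

$$
f(x_0+\ell y)=(2\pi\ell)^{-d}M(s)^Ne^{-s^\top(x_0+\ell y)}J(y),\qquad J(y)=\int\omega(v)e^{-iv^\top y}dv, \tag{B.12}
$$

where $\omega(v)=\{M(s+iv/\ell)/M(s)\}^Ne^{-iv^\top x_0/\ell}$.

By (B.10), $|\omega(v)|\le e^{-c_0\|v\|^2}$. For $\|v\|\le\eta\sqrt N/2$, the expansion in (B.1) gives

$$
\omega(v)=\exp\Big\{-\tfrac12v^\top Q_sv+O\big(\|v\|^3N^{-1/2}\langle s\rangle^{-q/2}\big)\Big\}.
$$

Splitting the integral at a large fixed radius therefore shows that

$$
\sup_{x_0}\int(1+\|v\|^2)\,\big|\omega(v)-e^{-v^\top Q_sv/2}\big|\,dv\to0\qquad(N\to\infty),
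$$

at a rate that depends only on the listed constants. Hence $J$ and its first two derivatives at zero are uniformly close to those of

$$
(2\pi)^{d/2}(\det Q_s)^{-1/2}\exp(-y^\top Q_s^{-1}y/2).
$$

In view of (B.11), there is $N_0$ such that $J(0)>0$ and $\nabla^2\log J(0)\prec0$ for all $N\ge N_0$ and all $x_0$. By (B.12), $f(x_0)>0$ and $\nabla^2\log f(x_0)\prec0$. ∎
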